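# Controlling false discoveries among strongly correlated variables through Ordered Weighted ℓ₁-norms and their smoothed versions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ordered weighted ℓ₁-norm (OWL, or SLOPE) and its smoothed version (SOWL) are used for regression with strongly correlated variables, yet their finite-sample false discovery rate (FDR) guarantees require an orthogonal design. In this paper we determine their behavior under arbitrary correlation. With Benjamini–Hochberg weights of level $q$, both estimators have FDR at most $e^2q\log(1/q)$ for every design, every mean vector and every dimension. A selection counts as false when its sign is not supported by the variable's expected correlation with the residual. This includes every selection from a group unrelated to the signal. The order $q\log(1/q)$ is sharp, even when the irrelevant variables are orthonormal. The nominal level $q$ is recovered once the number of discoveries is large compared with the size of the correlated groups. Finally, we prove corresponding guarantees for the square-root estimators under Gaussian random designs with unknown covariance.

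## 1 Introduction

OSCAR and OWL [2, 3] group correlated variables by making their coefficients equal in magnitude. Sankaran, Bach and Bhattacharyya [1] introduced SOWL, which forms groups without forcing this equality. They proved that SOWL groups sufficiently correlated variables (their Theorem 5.1), and that it controls the FDR when the design is orthogonal (their Theorem 5.4).

The second guarantee excludes the designs that motivate the first. This raises a question: *when variables are strongly correlated, how much of what these norms select is noise?* Our contributions, which hold for both SOWL and SLOPE, are the following.

1. For every design, the FDR is at most $e^2q\log(1/q)$. No condition on eigenvalues, sparsity, signal strength or dimension is needed (Theorem 5.1).
2. This order is attained, so the orthogonal guarantee does not extend, even up to a constant factor (Theorem 5.2).
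3. The false discovery proportion is at most $q+o(1)$ when there are enough discoveries. This also holds for banded correlation, where there are no separate groups (Theorem 5.3).
4. The upper bounds extend, with the losses stated in Theorem 6.1, to Gaussian random designs. The fit may use up to $n/2$ variables.

## 2 Notation and Problem Setting

We write $|v|_{(1)}\ge|v|_{(2)}\ge\cdots$ for the sorted magnitudes of $v$. The letter $C$ and the symbols $\lesssim,\asymp$ refer to universal constants. Let $N$ be standard normal, and define $Q$ by $\mathbb P(|N|\ge Q(t))=t$. The hazard rate of $|N|$ at $t\geq 0$ is increasing and lies between $t$ and $t+1$. Hence
$$\mathbb P(|N|\ge t-\delta)\le e^{\delta(t+1)}\,\mathbb P(|N|\ge t),\qquad t,\delta\ge0. \tag{1}$$

Fix $q\in(0,1/2]$. The Benjamini–Hochberg (BH) weights are $\lambda_k=Q(qk/d)$ for $k=1,\dots,d$. Throughout, $\Omega=\Omega_p$ with $p\in\{1,2\}$, where
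$$\Omega_1(w)=\sum_{i=1}^d\lambda_i|w|_{(i)}, \tag{SLOPE}$$
$$\Omega_2(w)=\frac12\inf_{\eta>0}\sum_{i=1}^d\Big(\frac{w_i^2}{\eta_i}+\lambda_i^2\eta_{(i)}\Big). \tag{SOWL}$$

Until Section 6, $X\in\mathbb R^{n\times d}$ is fixed with unit columns $x_i$. We observe $y=\mu+\varepsilon$, with $\mu\in\mathbb R^n$ arbitrary and $\varepsilon\sim N(0,I_n)$, and compute
$$\hat w\in\arg\min_w\ \tfrac12\|y-Xw\|_2^2+\Omega(w). \tag{2}$$
Any measurable choice of solution is allowed. Let $\hat A$ be its support and $R=|\hat A|$. The residual $r=y-X\hat w$ is unique, and we put $v=X^\top r$ and $\bar v=\mathbb Ev$.

These norms select the copies of a relevant variable along with it. A zero true coefficient is therefore not a suitable definition of a false discovery. We use the following one.

**Definition 2.1.** *A selected variable $i$ is a false discovery if $\hat w_i\bar v_i\le0$. For a fixed nonempty $I\subseteq\{1,\dots,d\}$, let $V$ count the false discoveries in $I$, and put*
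$$\mathrm{FDP}=\frac V{\max(R,1)},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP},\qquad q_0=\frac{q|I|}d.$$

Taking $I=\{1,\dots,d\}$ counts all false discoveries. Note that $\bar v_i=x_i^\top(\mu-\mathbb EX\hat w)$. A discovery is thus false when the signal that the estimator leaves unexplained, on average, has no positive component in the selected direction. The main example is the following.

**Definition 2.2.** *The set $I$ is detached if $X_I^\top\mu=0$ and $X_I^\top X_{I^c}=0$.*

A detached set is a union of groups unrelated to the signal. Correlations inside $I$ and inside $I^c$ are arbitrary. We show below that $\bar v_I=0$, so every selection from a detached set is false. For an orthogonal design, the usual null variables form a detached set.

## 3 Related Work: SLOPE, SOWL, and BH

**Ordered norms.** For orthonormal columns, $\mathrm{FDR}\le q_0$ was proved for SLOPE in [4] and for SOWL in [1]. Group SLOPE [6] allows correlation inside groups, but its guarantee needs known, mutually orthogonal groups. The recent procedure of [8] reduces the problem to an orthogonal one. Kos and Bogdan [7] treat i.i.d. Gaussian entries. They show that the FDR of SLOPE tends to zero for $s$ strong signals, provided that $s^2\log d=o(n)$ and the weights are inflated by a constant factor.

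**The Lasso.** Breheny [9] counts a selection as false when the variable has no link to the response, and detached sets follow his definition. He analyzes uncorrelated noise variables for fixed $d$, and gives evidence that correlation makes his FDR estimate conservative.

**BH under dependence.** The general FDR bound for BH grows like $q\log d$ [10]. Lei [11] shows that BH can exceed its nominal level for two-sided Gaussian tests. Upper bounds and Simes-type inequalities for Gaussian statistics are studied in [12, 13, 14]. These results do not cover (2). Selection in (2) depends on the nonlinear statistics $v_i$, and a variable can be selected even when $x_i^\top y$ is small.

**Tools.** Lemma 4.A adapts the telescoping argument of Benjamini and Yekutieli [10], with Anderson's inequality [16] in place of positive dependence. Lemma 4.B is a known martingale comparison of the kind used by Hargé [17]. The passage from a Simes bound to $q\log(1/q)$ is Su's FDR-linking argument [15]. Section 6 compares a random design with a fixed one, as [19] does for the Lasso. We do so by a Kac–Rice computation, a method applied to empirical risk minimization in [20].

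We also use Gaussian isoperimetry and concentration [21]. If $f$ is a 1-Lipschitz function of a standard Gaussian vector, then for $t\ge0$,
$$\mathbb P(f>\operatorname{median}f+t)\le\mathbb P(N>t),\qquad \mathbb P(f>\mathbb Ef+t)\le e^{-t^2/2}. \tag{3}$$

## 4 Residual Correlations - Definition and Properties

We call $v=X^\top r$ the vector of residual correlations. Put $c_k=\lambda_k^p$ and $P(k)=c_1+\dots+c_k$. The dual unit ball of $\Omega$ is [4, 5]
$$K=\Big\{v:\ \sum_{i\in A}|v_i|^p\le P(|A|)\ \text{ for all }A\Big\}.$$
A vector $\hat w$ solves (2) if and only if $v\in K$ and $v^\top\hat w=\Omega(\hat w)$. The residual is the projection of $y$ onto the convex set $\{r:X^\top r\in K\}$. Thus both $r$ and $y-r$ are 1-Lipschitz functions of $y$.

A nonempty set $A$ is *tight* for $v\in K$ if its constraint holds with equality.

**Proposition 4.1.** *The following hold for any weights $\lambda_1>\dots>\lambda_d>0$.*

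1. *A tight set satisfies $A=\{i:|v_i|\ge\lambda_{|A|}\}$. In particular, tight sets are nested.*
2. *For $v\in K$, we have $v^\top w=\Omega(w)$ if and only if there are $\gamma_A\ge0$, indexed by the tight sets, such that*
$$w_i=\operatorname{sign}(v_i)|v_i|^{p-1}\eta_i,\qquad \eta_i=\sum_{A\ni i}\gamma_A. \tag{4}$$
3. *If $I$ is detached and $i\in I$, then $\bar v_i=0$ and $\mathbb P(|v_i|>t)\le\mathbb P(|N|>t)$ for all $t$.*

For SLOPE, $\eta=|w|$. For SOWL, substitution shows that $\eta$ attains the infimum in (SOWL), with the convention $0/0=0$. In both cases the groups found by the estimator are the level sets of $\eta$. Order the nonzero groups by decreasing $\eta$. By (4), every union of leading groups is tight, and so is $\hat A$ when it is nonempty.

The next statement is a Simes inequality for nonlinear statistics.

**Theorem 4.2.** *Let $T:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz, let $g\sim N(0,I_n)$, and let $x_1,\dots,x_m$ be unit vectors. Put $\xi_i=x_i^\top(T(g)-\mathbb ET(g))$. For $\alpha\in(0,1]$,*
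$$\mathbb P\big(\exists k:\ |\xi|_{(k)}\ge Q(\alpha k/m)\big)\le e^2\alpha.$$

### 4.1 Proof of Proposition 4.1

*Proof.* 1. Let $A$ be tight. For $i\in A$, the constraint for $A\setminus\{i\}$ gives $|v_i|^p\ge c_{|A|}$. For $i\notin A$, the constraint for $A\cup\{i\}$ gives $|v_i|^p\le c_{|A|+1}<c_{|A|}$.

2. The equality says that $w$ is in the normal cone of $K$ at $v$. By part 1, the active constraints involve only nonzero coordinates, so they are differentiable at $v$. Since $0$ is strictly feasible, their gradients generate the normal cone. This is (4).

3. Let $O$ act as $-1$ on the span of $X_I$ and as $+1$ on its orthogonal complement. It fixes $\mu$ and the other columns. Since $\Omega$ is invariant under sign changes, $r(Oy)=Or(y)$. Since $Oy$ has the law of $y$, the variable $v_i$ is symmetric. It is also 1-Lipschitz in $\varepsilon$, so (3) gives the tail bound. □

### 4.2 Proof of Theorem 4.2

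*Proof.* We first treat Gaussian statistics. Order statistics are replaced by their running averages, which are convex. Put
$$s_k(z)=\frac1k\sum_{i\le k}|z|_{(i)},\qquad \bar Q(t)=\frac1t\int_0^tQ(a)\,da.$$

**Lemma 4.A.** *Let $z\in\mathbb R^m$ be centered Gaussian with unit variances. For $\alpha\in(0,1]$,*
$$\mathbb P\big(\exists k:\ s_k(z)>\bar Q(\alpha k/m)\big)\le\alpha.$$

*Proof.* Let $t_k=\alpha k/m$ and $L_k=\{z:s_j(z)\le\bar Q(t_j)\text{ for all }j>k\}$. The sets $L_0\subseteq\dots\subseteq L_m=\mathbb R^m$ are symmetric and convex. Define
$$\psi_k(x)=\frac{(|x|-Q(t_k))_+}{t_k\,(\bar Q(t_k)-Q(t_k))},\qquad\text{so that }\ \mathbb E\psi_k(N)=1.$$
On $L_k\setminus L_{k-1}$ we have $s_k(z)>\bar Q(t_k)$, and hence $\sum_i\psi_k(z_i)\ge k/t_k=m/\alpha$. Therefore
$$\mathbb P(z\notin L_0)\le\frac\alpha m\sum_{i=1}^m\sum_{k=1}^m\mathbb E\big[\psi_k(z_i)\,1\{z\in L_k\setminus L_{k-1}\}\big].$$
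It suffices to bound each inner sum by one.

Fix $i$ and write $z=z_i\rho+z'$, where $\rho$ is deterministic and $z'$ is centered Gaussian and independent of $z_i$. Anderson's inequality states that, for a symmetric convex set $L$, the function $x\mapsto\mathbb P(x\rho+z'\in L)$ is even and nonincreasing in $|x|$. Let $F_k$ be this function for $L=L_k$.

The difference $\psi_k-\psi_{k+1}$ is nonpositive for $|x|\le Q(t_k)$, is affine in $|x|$ beyond that point, and has Gaussian mean zero. It thus changes sign once, from negative to positive, at some $|x|=x_0$. Consequently
$$\mathbb E[(\psi_k-\psi_{k+1})F_k]=\mathbb E[(\psi_k-\psi_{k+1})(F_k-F_k(x_0))]\le0,$$
where all functions are evaluated at $z_i$. The inner sum now telescopes:
$$\sum_{k=1}^m\mathbb E[\psi_k(F_k-F_{k-1})]\le\mathbb E[\psi_mF_m]=1.\qquad\square$$

**Lemma 4.B.** *For convex $f\ge0$, we have $\mathbb Ef(T(g)-\mathbb ET(g))\le\mathbb Ef(g)$.*

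*Proof.* Let $B,B'$ be independent Brownian motions in $\mathbb R^n$. Itô's formula gives $T(B_1)-\mathbb ET(B_1)=\int_0^1A_t\,dB_t$. Here $A_t$ is the derivative of a Gaussian smoothing of $T$, so $\|A_t\|_{\rm op}\le1$. Add $\int_0^1(I_n-A_tA_t^\top)^{1/2}dB'_t$, which has mean zero given $B$. The sum is standard Gaussian by Lévy's characterization. Jensen's inequality, conditionally on $B$, gives the claim. □

*Proof of Theorem 4.2 continued.* We may assume $\alpha\le e^{-2}$. As the hazard rate is increasing, $H(a)=Q(e^{-a})$ is concave and increasing on $[0,\infty)$. So is
$$\bar H(a)=\bar Q(e^{-a})=\int_0^\infty H(a+b)e^{-b}\,db,$$
and Jensen's inequality gives $\bar H(a)\le H(a+1)$. Hence $\phi(t)=\inf\{a\ge0:\bar H(a)\ge t\}$ is convex and nondecreasing, and $\phi(H(a))\ge a-1$. Consider the convex function
$$\Psi(z)=\max_k\big\{\phi(s_k(z))-\log(m/k)\big\}.$$

For $a\ge0$, we have $\Psi(z)>a$ exactly when $s_k(z)>\bar Q(e^{-a}k/m)$ for some $k$. With $z_i=x_i^\top g$, Lemma 4.A gives $\mathbb P(\Psi(z)>a)\le e^{-a}$. Integrating and applying Lemma 4.B,
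$$\mathbb E(\Psi(\xi)-a)_+\le\mathbb E(\Psi(z)-a)_+\le e^{-a}.$$
On the event in the theorem, $s_k(\xi)\ge Q(\alpha k/m)$ for some $k$, so $\Psi(\xi)\ge\log(1/\alpha)-1$. Take $a=\log(1/\alpha)-2$ and use Markov's inequality. □

## 5 False Discoveries under a Fixed Design

**Theorem 5.1.** *For every $X$, $\mu$ and $I$, and every $x\in(0,1]$,*
$$\mathbb P(\mathrm{FDP}\ge x)\le\frac{e^2q_0}x,\qquad \mathrm{FDR}\le e^2q_0\log\frac1{q_0}.$$
*Both bounds remain true if FDP is replaced by the largest proportion of false discoveries in any union of leading groups of any solution.*

To guarantee $\mathrm{FDR}\le\alpha$ for all designs, it suffices to choose $q\le 1/e$ with $e^2q\log(1/q)=\alpha$. Compared with the BH weights of level $\alpha$, each $\lambda_k^2$ then grows by at most $2\log(\alpha/q)$, which does not depend on $d$. The next theorem shows that such a correction is necessary.

**Theorem 5.2.** *For every sufficiently small $q$, there are $X$, $\mu$ and a detached set $I$ of orthonormal columns such that $\mathrm{FDR}\gtrsim q\log(1/q)$.*

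In this example, BH applied to $X^\top y$ has FDR at most $q$ on $I$. The statistics in $I$ are independent of each other and of the rest. The logarithm comes from the way the penalty treats correlated *relevant* variables.

**Theorem 5.3.** *Let $\theta,\alpha\in(0,1)$ and $\ell=\log(2d/(q\alpha))$. With probability at least $1-\alpha$, every solution with $R\ge1$ satisfies*
$$\sqrt{\frac{|\hat A\cap I|}R}\le\sqrt{e^\theta q_0}+\frac{C\ell}\theta\,\Delta \tag{5}$$
*in each of the following cases.*

1. *The set $I$ is detached, $\Lambda=\|X_I^\top X_I\|_{\rm op}$, and $\Delta=\sqrt{\Lambda/R}$.*
2. *The eigenvalues of $X^\top X$ lie in $[\omega,\Lambda]$ with $\omega>0$, and $X^\top\mu=X^\top Xw^*$ for an $s$-sparse $w^*$. Join $i$ and $j$ when $x_i^\top x_j\neq0$. For an integer $1\le D\le d$, the set $I$ consists of the variables at graph distance more than $D$ from the support of $w^*$, and*
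$$\Delta=\sqrt{\frac\Lambda R}+\frac\Lambda\omega\sqrt{\frac{R+s}{DR}}.$$

For fixed $q$, case 1 gives a proportion at most $q_0+o(1)$ once $R\gg\Lambda\log^2d$. If $I$ consists of mutually orthogonal groups, then $\Lambda$ is at most the largest group size, however strong the correlation inside the groups. Case 2 covers banded correlation. With bounded $\Lambda/\omega$ and $s\lesssim R$, it gives the same conclusion when also $D\gg\log^2d$.

### 5.1 Proof of Theorem 5.1

*Proof.* By (4), a nonzero $\hat w_i$ has the sign of $v_i$. Suppose that a tight set $A$ contains $k\ge x|A|$ indices $i\in I$ with $v_i\bar v_i\le0$. Put $\alpha=q_0/x$, which we may assume is at most one. By Proposition 4.1, each of these indices satisfies
$$|v_i-\bar v_i|\ge|v_i|\ge Q(q|A|/d)\ge Q(\alpha k/|I|).$$
Apply Theorem 4.2 to $T(\varepsilon)=r(\mu+\varepsilon)$ and the columns in $I$. Such a tight set exists with probability at most $e^2q_0/x$.

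If $e^2q_0\le1$, then
$$\mathrm{FDR}\le\int_0^1\min\{1,e^2q_0/x\}\,dx=e^2q_0\big(\log(1/q_0)-1\big).$$
Otherwise $e^{-2}<q_0\le1/2$, and the stated bound exceeds one. □

The definition of a false discovery may be relaxed. Suppose we count all selections with $\operatorname{sign}(\hat w_i)\bar v_i\le\delta$. By (1), the same proof gives the tail bound with $q_0e^{\delta(\lambda_1+1)}$ in place of $q_0$.

### 5.2 Proof of Theorem 5.2

*Proof.* The idea is to place a group of relevant variables exactly at their thresholds. An irrelevant variable that enters then pushes part of the group out. The stronger it is, the more it pushes out.

Let $m=\lceil1/q\rceil$, $d=2m$ and $I=\{m+1,\dots,2m\}$. Take $b_1,b_2,b_3$ and the columns $x_i$, $i\in I$, to be an orthonormal basis. Let $b'$ be a unit vector in the span of $b_1,b_2$ that is orthogonal to $\lambda_1b_1+\lambda_2b_2$. With $a_j=\lambda_j/\lambda_1$, define
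$$x_1=b_1,\qquad x_2=b_2,\qquad x_j=a_jb_3+\sqrt{1-a_j^2}\;b'\quad(3\le j\le m),$$
$$\mu=M^2b_1+Mb_2+\lambda_1b_3.$$
Then $I$ is detached. For small $q$, the hazard rate bounds give
$$\lambda_j\asymp\lambda_1\asymp\sqrt{\log(1/q)},\qquad \lambda_j-\lambda_k\asymp\frac{\log(k/j)}{\lambda_1},\qquad c_j-c_k\asymp\lambda_1^{p-2}\log(k/j) \tag{6}$$
for all $j<k$.

**Lemma 5.A.** *For every $\varepsilon$, and all sufficiently large $M$, we have $v_1=\lambda_1$ and $v_2=\lambda_2$.*

*Proof.* Project $y$ and $x_3,\dots,x_d$ onto the orthogonal complement of $b_1,b_2$. Solve this reduced problem with weights $\lambda_3,\dots,\lambda_d$. Its solution $w'$, residual $r'$ and residual correlations $v'$ do not depend on $M$.

Put $r=\lambda_1b_1+\lambda_2b_2+r'$. Then $X^\top r=(\lambda_1,\lambda_2,v')\in K$. The sets $\{1\}$ and $\{1,2\}$ are tight, and so is the union of $\{1,2\}$ with any tight set of the reduced problem. Extend $w'$ by the coefficients $w_1,w_2$ for which $Xw=y-r$. They are $M^2+O(1)$ and $M+O(1)$ as $M\to\infty$. For large $M$, the vector $w$ therefore has the form (4), and it is optimal. □

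Write $z_i=x_i^\top y$. For $i\in I$ and an integer $u\in[\sqrt m,m/8]$, let $\mathcal E_{i,u}$ be the event that
$$0\le b_3^\top\varepsilon\le1,\qquad \lambda_{u+1}<z_i\le\lambda_u,\qquad |z_l|<\lambda_d\ \text{ for all }l\in I\setminus\{i\}.$$
These events are disjoint and do not depend on $M$. Each has probability $\gtrsim(q/d)(1-q)^{m-1}\gtrsim q/m$.

**Lemma 5.B.** *Let $q$ be small. If $\mathcal E_{i,u}$ holds and $(v_1,v_2)=(\lambda_1,\lambda_2)$, then $i\in\hat A$ and $R\lesssim u$.*

*Proof.* Since $b'^\top r=0$, we have $v_j=t\lambda_j$ for $3\le j\le m$, where $t=b_3^\top r/\lambda_1$. Feasibility gives $|t|\le1$. The $b_3$-coordinate of $X\hat w=y-r$ reads
$$\sum_{j=3}^ma_j\hat w_j=\lambda_1(1-t)+b_3^\top\varepsilon\ \in[0,2\lambda_1+1]. \tag{7}$$
All nonzero terms on the left have the sign of $t$.

For $l\in I$ we have $z_l=v_l+\hat w_l$, and these two terms cannot have opposite signs. Hence $0\le v_i\le\lambda_u$, and no other element of $I$ lies in a tight set.

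Suppose $\hat w_i\ne0$. The smallest tight set containing $i$ has at least $u$ elements, since $v_i\le\lambda_u$. At least $u-3$ of them lie in $\{3,\dots,m\}$. By (4) and (6), each of these has $|\hat w_j|\gtrsim\hat w_i$. Thus (7) gives $\hat w_i\lesssim\lambda_1/u\le\lambda_1\sqrt q$, a bound that is trivial if $\hat w_i=0$. For small $q$, (6) now yields
$$v_i=z_i-\hat w_i\ge\lambda_{2u}.$$

If $|t|=1$, then $\{1,\dots,m\}$ is tight and $v_i\le\lambda_{m+1}$, a contradiction. So $|t|<1$. By (7), $t>0$ and $\hat A$ meets $\{3,\dots,m\}$. The sets $\{1,\dots,k\}$ with $3\le k\le m$ are not tight, because $t<1$. By Proposition 4.1, $\hat A=\{1,\dots,R-1\}\cup\{i\}$, with $R\ge u$.

Let $S_k=c_3+\dots+c_k$. Tightness of $\hat A$ and the constraint for $\{1,\dots,4u\}\cup\{i\}$ give
$$(1-t^p)S_{R-1}=v_i^p-c_R,\qquad (1-t^p)S_{4u}\ge v_i^p-c_{4u+1}.$$
Since $c_{2u}\le v_i^p\le c_u$,
$$\frac{c_{2u}-c_{4u}}{S_{4u}}\le\frac{c_u-c_R}{S_{R-1}}.$$
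By (6), this implies $R/u\lesssim\log(R/u)$, and hence $R\lesssim u$. □

*Proof of Theorem 5.2 continued.* By Lemma 5.A, we can choose $M$ so that $(v_1,v_2)=(\lambda_1,\lambda_2)$ has conditional probability at least $1/2$ on each $\mathcal E_{i,u}$. Lemma 5.B then gives
$$\mathrm{FDR}\gtrsim\sum_{i\in I}\ \sum_{\sqrt m\le u\le m/8}\frac qm\cdot\frac1u\gtrsim q\log(1/q).\qquad\square$$

### 5.3 Proof of Theorem 5.3

*Proof.* Let $\delta=\theta/(\lambda_1+1)$. Since $\lambda_1\le\sqrt{2\ell}$, we have $1/\delta\lesssim\sqrt\ell/\theta$. Define
$$f_k(x)=\min\Big\{1,\frac{(|x|-\lambda_k+\delta)_+}\delta\Big\},\qquad \Xi_k(r)=\Big(\sum_{i\in I}f_k(x_i^\top r)^2\Big)^{1/2}.$$
The function $\Xi_k$ is $(\sqrt\Lambda/\delta)$-Lipschitz. By Proposition 4.1, $|\hat A\cap I|\le\Xi_R(r)^2$.

1. Part 3 of Proposition 4.1 and (1) give
$$\mathbb E\,\Xi_k(r)^2\le|I|\,\mathbb P(|N|>\lambda_k-\delta)\le e^\theta q_0k.$$
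By (3) and a union bound, with probability at least $1-\alpha$,
$$\Xi_k(r)\le\sqrt{e^\theta q_0k}+C\ell\sqrt\Lambda/\theta\qquad\text{for all }k. \tag{8}$$
Take $k=R$ and divide by $\sqrt R$.

2. For $l=1,\dots,D$, let $\mathcal S_l$ be the set of variables at distance exactly $l$ from the support of $w^*$. Let $w^{(l)}$ solve (2) subject to $w_{\mathcal S_l}=0$, and let $r^{(l)}$ be its residual. Once $\mathcal S_l$ is removed, the variables at distance more than $l$ are detached. They include $I$. The argument of part 1 shows that, with probability at least $1-\alpha/2$, (8) holds for every $r^{(l)}$. It remains to show that one of these residuals is close to $r$.

Let $F$ be the objective in (2). Setting coordinates to zero does not increase $\Omega$, and $\|v\|_\infty\le\lambda_1$. Therefore
$$\tfrac12\|r-r^{(l)}\|_2^2\le F(w^{(l)})-F(\hat w)\le F(\hat w-\hat w_{\mathcal S_l})-F(\hat w)\le\tfrac\Lambda2\|\hat w_{\mathcal S_l}\|_2^2+\lambda_1\|\hat w_{\mathcal S_l}\|_1.$$
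The vector $h=\hat w-w^*$ is $(R+s)$-sparse and satisfies $X^\top Xh=X^\top\varepsilon-v$. With probability at least $1-\alpha/2$ we have $\|X^\top\varepsilon\|_\infty\le\sqrt{2\ell}$, and then
$$\omega\|h\|_2^2\lesssim\sqrt\ell\,\|h\|_1\le\sqrt{\ell(R+s)}\,\|h\|_2.$$
Hence $\|h\|_2^2\lesssim\ell(R+s)/\omega^2$ and $\|h\|_1\lesssim\sqrt\ell\,(R+s)/\omega$. The sets $\mathcal S_l$ are disjoint, $\hat w=h$ on them, and $\omega\le1\le\Lambda$. Averaging over $l$ gives
$$\min_l\|r-r^{(l)}\|_2^2\lesssim\frac{\Lambda\ell(R+s)}{\omega^2D}.$$
Now (5) follows from $\Xi_R(r)\le\Xi_R(r^{(l)})+\sqrt\Lambda\,\|r-r^{(l)}\|_2/\delta$. □

## 6 False Discoveries under a Gaussian Design

In a random design, independent variables are not orthogonal in the sample, so the symmetry in Proposition 4.1 is lost. We recover it by comparison with a fixed design.

Let the rows of $(X,y)$ be $n\ge4$ independent copies of $(\mathbf x,\mathbf y)$, where
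$$\mathbf x\sim N(0,\Sigma),\qquad \mathbf y=\mathbf x^\top w^*+\sigma N,\qquad \sigma>0,$$
and $N$ is independent of $\mathbf x$. The correlation matrix $\Sigma$ may be singular. Put $L=\operatorname{Var}(\mathbf y)/\sigma^2$. We use the square-root estimator [18],
$$\hat w\in\arg\min_w\ \|y-Xw\|_2+\Omega(w), \tag{9}$$
with the same BH weights. It needs neither $\Sigma$ nor $\sigma$.

**Theorem 6.1.** *The following hold for every $d$ and every solution of (9).*

1. *If $\mathbf x_I$ is independent of $(\mathbf x_{I^c},\mathbf y)$, then*
$$\mathbb E\Big[\frac{|\hat A\cap I|}R\,1\{1\le R\le n/2\}\Big]\le CL\,q_0\log^{3/2}\frac1{q_0}+e^{-n/2}.$$
2. *Suppose that $I$ is as in part 1, or as in case 2 of Theorem 5.3 with $\Sigma$ in place of $X^\top X$. Define $\Delta$ from $\Sigma$ accordingly. The probability that $1\le R\le n/2$ and (5) fails is at most $CL\alpha\sqrt{\log(e/\alpha)}+e^{-n/2}$.*

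The condition $R\le n/2$ can be checked from the fit. For an example, let $I$ be as in part 1, fix $q$, and let $n,d\to\infty$ with $L$ at most polynomial in $d$. The proportion of selections from $I$ is then at most $q_0+o_P(1)$ whenever
$$\|\Sigma_{II}\|_{\rm op}\log^2d\ll R\le n/2.$$
This needs no sparsity of $w^*$ and no lower bound on the eigenvalues of $\Sigma$.

### 6.1 Proof of Theorem 6.1

*Proof.* Rescaling $y$ does not change the supports of the solutions. We may thus assume $\operatorname{Var}(\mathbf y)=1$ and $\sigma^2=1/L$. Define
$$X_\circ=\begin{pmatrix}\Sigma^{1/2}\\0\end{pmatrix}\in\mathbb R^{(d+1)\times d},\qquad \mu_\circ=\begin{pmatrix}\Sigma^{1/2}w^*\\ \sigma\end{pmatrix}.$$
We can write $X=GX_\circ$ and $y=G\mu_\circ$, where $G$ is an $n\times(d+1)$ standard Gaussian matrix.

For $\tau>0$, let $\mathcal P_\tau(g)$ denote problem (2) with design $X_\circ$ and response $\tau\mu_\circ+g$, where $g\sim N(0,I_{d+1})$. Let $r_\tau(g)$ be its residual, and put
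$$h_\tau=r_\tau-g,\qquad \beta_\tau=\|h_\tau\|_2,\qquad \kappa_\tau=r_\tau^\top h_\tau.$$
For any solution $w$, we have $h_\tau=\tau\mu_\circ-X_\circ w$. Hence $h_\tau$ is 1-Lipschitz in $g$, and its last coordinate is $\tau\sigma$.

**Proposition 6.A.** *Let $\mathcal B$ be a family of subsets of $\{1,\dots,d\}$, and let $\alpha\in(0,1]$. Suppose that for every $\tau$, the probability that some solution of $\mathcal P_\tau(g)$ has support in $\mathcal B$ is at most $\alpha$. Then the solution of (9) satisfies*
$$\mathbb P(\hat A\in\mathcal B,\ R\le n/2)\le CL\alpha\sqrt{\log(e/\alpha)}+e^{-n/2}.$$

*Proof.* When $y\ne X\hat w$, define
$$\hat h=\mu_\circ-X_\circ\hat w,\qquad \hat u=\frac{G\hat h}{\|G\hat h\|_2},\qquad \hat g_\tau=G^\top\hat u-\tau\hat h.$$
Optimality in (9) says that $X_\circ^\top G^\top\hat u\in\partial\Omega(\hat w)=\partial\Omega(\tau\hat w)$. Also $\tau\mu_\circ+\hat g_\tau-X_\circ(\tau\hat w)=G^\top\hat u$. Therefore $\tau\hat w$ solves $\mathcal P_\tau(\hat g_\tau)$, and at $g=\hat g_\tau$ we have
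$$r_\tau=G^\top\hat u,\qquad h_\tau=\tau\hat h,\qquad \kappa_\tau=\tau\|y-X\hat w\|_2. \tag{10}$$
The next lemma compares $\hat g_\tau$ with a standard Gaussian vector. Put $\tau_0=\sqrt n/(8e)$.

**Lemma 6.B.** *Fix $\tau$. Let $E$ be a Borel set of vectors $g$ such that $\sqrt n\le\beta_\tau\le\sqrt n+1$, $0<\kappa_\tau\le2\tau\sqrt n$, and $\mathcal P_\tau(g)$ has a solution with at most $n/2$ nonzero coefficients. Then*
$$\mathbb P(y\ne X\hat w,\ \hat g_\tau\in E)\lesssim\mathbb P(g\in E)\,\min\{1,(\tau/\tau_0)^{n/4}\}.$$

*Proof.* We drop the subscript $\tau$. For $u\in S^{n-1}$, let the columns of $U_1$ be an orthonormal basis of $u^\perp$. Let those of $U_2$ be an orthonormal basis of $h(g)^\perp$. We choose $U_1$ smoothly on each of two hemispheres. We choose $U_2$ smoothly in $h$, which is possible because the last coordinate of $h$ is positive. For $Z\in\mathbb R^{(n-1)\times d}$, set
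$$\Theta(g,u,Z)=u\,r(g)^\top+U_1ZU_2^\top.$$
On each hemisphere this map is locally Lipschitz. Its domain has dimension $(d+1)+(n-1)+(n-1)d=n(d+1)$.

By (10), every $G$ in the event of the lemma equals $\Theta(\hat g,\hat u,U_1^\top GU_2)$, with $\hat g\in E$. By the area formula [22], the probability of this event is at most
$$\int_E\int_{S^{n-1}}\int(2\pi)^{-n(d+1)/2}e^{-\|\Theta\|_F^2/2}\,|\det D\Theta|\ dZ\,du\,dg. \tag{11}$$
Since $g=r-h$, we have $\|\Theta\|_F^2=\|r\|_2^2+\|Z\|_F^2=\|g\|_2^2+2\kappa-\beta^2+\|Z\|_F^2$.

We next compute the Jacobian. A projection onto a convex set is the 1-Lipschitz gradient of a convex function. So for almost every $g$, there is a symmetric matrix $J$ with eigenvalues $\nu_j\in[0,1]$ such that $dh=-J\,dg$ and $dr=(\mathrm{Id}-J)\,dg$.

Moreover, $\operatorname{rank}J\le n/2$ almost everywhere on $E$. Indeed, on $E$ the vector $h$ lies in one of finitely many affine subspaces of dimension at most $n/2$. The derivative of a Lipschitz function vanishes almost everywhere on a level set, and we apply this to the components of $h$ normal to each subspace.

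Write $du=U_1a$ and differentiate the identities $\Theta h=\kappa u$ and $\Theta^\top u=r$. This gives
$$U_1^\top\,d\Theta\,\frac h\beta=\frac{\kappa a+ZU_2^\top J\,dg}\beta,\qquad d\Theta^\top u=-U_2Z^\top a+(\mathrm{Id}-J)\,dg.$$
The remaining orthonormal coordinates of $d\Theta$ are $U_1^\top d\Theta\,U_2$. They equal $dZ$ plus terms in $(a,dg)$. A Schur complement yields
$$|\det D\Theta|=(\kappa/\beta)^{n-1}\,|\det(\mathrm{Id}-J+WJ/\kappa)|,\qquad W=U_2Z^\top ZU_2^\top.$$
In an eigenbasis of $J$, multilinearity in the columns gives
$$\det(\mathrm{Id}-J+WJ/\kappa)=\sum_S\Big(\prod_{j\in S}\nu_j\prod_{j\notin S}(1-\nu_j)\Big)\frac{\det W_{SS}}{\kappa^{|S|}}.$$
The weights in parentheses are nonnegative, sum to one, and vanish for $|S|>n/2$. For standard Gaussian $Z$, the Wishart determinant formula gives
$$\mathbb E\det W_{SS}=\frac{(n-1)!}{(n-1-|S|)!}\det\big((U_2U_2^\top)_{SS}\big)\le\frac{(n-1)!}{(n-1-|S|)!}.$$

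Put $k=n-1-|S|$, which is at least $n/4$. Integrating out $Z$ and $u$ bounds (11) by
$$\mathbb E\Big[1\{g\in E\}\,\varpi(\beta)\max_{k\ge n/4}\frac{\kappa^ke^{-\kappa}}{k!}\Big],\qquad \varpi(\beta)=\frac{|S^{n-1}|\,(n-1)!}{(2\pi)^{(n-1)/2}}\,\beta^{1-n}e^{\beta^2/2}.$$
Stirling's formula gives $\varpi(\sqrt n)\asymp\sqrt n$. The logarithmic derivative of $\varpi$ is at most $3$ on $[\sqrt n,\sqrt n+1]$, so $\varpi(\beta)\lesssim\sqrt n$ on $E$. Finally, $k!\ge\sqrt k\,(k/e)^k$ and $\kappa\le2\tau\sqrt n$ give
$$\frac{\kappa^ke^{-\kappa}}{k!}\le\frac{\min\{1,(e\kappa/k)^k\}}{\sqrt k}\le\frac2{\sqrt n}\min\{1,(\tau/\tau_0)^{n/4}\}.\qquad\square$$

We also need to know that $\beta_\tau$ is near $\sqrt n$ only for a short range of $\tau$.

**Lemma 6.C.** *For $a\in(0,1)$, the set of $\tau\ge\tau_0$ with $\mathbb P(\sqrt n\le\beta_\tau\le\sqrt n+1)>a$ has Lebesgue measure at most $CL\sqrt{\log(e/a)}$.*

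*Proof.* The vector $\mu_\circ-h_\tau/\tau$ is normal to $\{r:X_\circ^\top r\in K\}$ at $r_\tau$. For fixed $g$, monotonicity of the normal cone gives
$$(h_\tau/\tau-h_{\tau'}/\tau')^\top(h_\tau-h_{\tau'})\le0.$$
The last coordinate contributes zero. Let $b_\tau$ be the norm of the other coordinates of $h_\tau$. By the Cauchy–Schwarz inequality, $(b_\tau/\tau-b_{\tau'}/\tau')(b_\tau-b_{\tau'})\le0$. If $\tau<\tau'$ and $b_\tau>b_{\tau'}$, both factors would be positive. So $b_\tau$ is nondecreasing in $\tau$.

Let $m_\tau$ be the smallest median of $\beta_\tau=(\tau^2\sigma^2+b_\tau^2)^{1/2}$. Then $m_\tau^2-\tau^2\sigma^2$ is nonnegative and nondecreasing. By (3), every $\tau$ in the stated set satisfies $|m_\tau-\sqrt n|\le t$, where $t=1+\sqrt{2\log(1/a)}$.

If $t\le\sqrt n$, any two such values $\tau<\tau'$ satisfy
$$2\tau_0\sigma^2(\tau'-\tau)\le m_{\tau'}^2-m_\tau^2\le4t\sqrt n,$$
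so $\tau'-\tau\lesssim Lt$. If $t>\sqrt n$, each such value is at most $m_\tau/\sigma\le2t\sqrt L$. □

*Proof of Proposition 6.A continued.* We have $\mathbb P(\|y\|_2>2\sqrt n)\le e^{-n/2}$. Let $\mathcal E$ be the event that $\hat A\in\mathcal B$, $R\le n/2$ and $\|y\|_2\le2\sqrt n$. Almost surely, $y$ is not in the span of fewer than $n$ columns. On $\mathcal E$ we thus have $0<\|y-X\hat w\|_2\le\|y\|_2\le2\sqrt n$.

Let $E_\tau$ be the set of $g$ that satisfy the conditions of Lemma 6.B and for which some solution of $\mathcal P_\tau(g)$ has support in $\mathcal B$. These conditions are semialgebraic in $(\tau,g)$, hence measurable. By hypothesis, $\mathbb P(g\in E_\tau)\le\alpha$.

On $\mathcal E$, (10) shows that $\hat g_\tau\in E_\tau$ whenever $\tau\|\hat h\|_2\in[\sqrt n,\sqrt n+1]$. This range of $\tau$ has measure $\log(1+n^{-1/2})$ under $d\tau/\tau$. Fubini's theorem and Lemma 6.B give
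$$\mathbb P(\mathcal E)\lesssim\sqrt n\int_0^\infty\mathbb P(g\in E_\tau)\min\{1,(\tau/\tau_0)^{n/4}\}\frac{d\tau}\tau\lesssim\alpha+\int_{\tau_0}^\infty\mathbb P(g\in E_\tau)\,d\tau.$$
By Lemma 6.C, the last integral is at most
$$\int_0^\alpha CL\sqrt{\log(e/a)}\,da\lesssim L\alpha\sqrt{\log(e/\alpha)}.\qquad\square$$

*Proof of Theorem 6.1 continued.* We have $X_\circ^\top X_\circ=\Sigma$ and $X_\circ^\top\mu_\circ=\Sigma w^*=\operatorname{Cov}(\mathbf x,\mathbf y)$. In particular, $X_\circ$ has unit columns.

1. The set $I$ is detached in every problem $\mathcal P_\tau$. Let $\mathcal B=\{A\neq\emptyset:|A\cap I|\ge x|A|\}$. By Theorem 5.1, Proposition 6.A applies with $\alpha=\min\{1,e^2q_0/x\}\ge q_0$. Hence
$$\mathbb P(\hat A\in\mathcal B,\ R\le n/2)\le CL\min\{1,e^2q_0/x\}\sqrt{\log(e/q_0)}+e^{-n/2}.$$
Integrate over $x\in(0,1]$.

2. Let $\mathcal B$ be the family of nonempty supports that violate (5). Theorem 5.3 applies to every $\mathcal P_\tau$ with the same parameters. Proposition 6.A gives the claim. □

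## 7 Discussion

Over all fixed designs, the worst-case FDR of SOWL and SLOPE has order $q\log(1/q)$. We have not determined the sharp constant, and $e^2$ is too large for the bound to be informative at $q=0.1$ without recalibration. For random designs, we do not know whether the factor $L$ and the extra $\sqrt{\log(1/q_0)}$ in Theorem 6.1 are necessary.

The guarantees limit the selection of variables unrelated to the signal. They do not distinguish a relevant variable from its close proxies, which these norms are designed to select together.
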